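# How often is the minor principal component the most sensitive to a change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bivariate normal data, Tveten (2019) proved that the least varying principal component is the most sensitive to most changes in a single parameter, with sensitivity measured by the Hellinger distance. In higher dimensions, the evidence has come from simulations with uniformly distributed correlation matrices. We find the limiting distribution of the index of the most sensitive component in that model. The result covers every change in the mean, a broad class of changes in variances and correlations of any sparsity, and small changes in a single correlation. In each case, the least varying component is the most sensitive with limiting probability at least a universal constant $p^*>1/2$, and this constant is attained. We characterize the covariance changes for which the probability tends to one. We also give bounds that hold in every dimension, and find the sensitivity curve over the rest of the spectrum.

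## 1 Introduction

Monitoring schemes based on principal component analysis (PCA) have long used the components that explain little of the variance (Jackson and Mudholkar, 1979). Kuncheva and Faithfull (2014) argued that these are the components to keep for change detection. Tveten (2019) made this precise for two variables. The minor (least varying) projection is the more sensitive one if one mean changes, one variance increases, or the correlation is multiplied by a factor greater than $-1$. It is usually the less sensitive one if one variance decreases.

For dimensions $D=20$ and $D=100$, Tveten drew correlation matrices uniformly at random and found that the least varying projections do best on average. Tveten and Glad (2019) built a monitoring method on Monte Carlo estimates of the probability that each projection is the most sensitive, and Bette et al. (2022) extended the simulations to non-stationary systems. The eigenvalues of a uniform correlation matrix have been studied by Hansen (2026), but sensitivity also depends on the eigenvectors. We know of no earlier theorem on which projection is the most sensitive in this model when $D>2$.

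Such a theorem cannot hold for every correlation matrix. For $D=3$, $\rho_{12}=\rho_{13}=0.1$ and $\rho_{23}=0.9$, the minor axis is $(0,1,-1)^\top/\sqrt2$, and it is blind to any change in the first variable. We therefore ask how often the minor projection is the most sensitive.

Our answer goes beyond the bivariate theory in three ways. First, Theorem 2, the main result, gives the limiting distribution of the most sensitive index. The minor projection wins more often than the other $D-1$ projections combined. Second, the change may affect any number of variables, by unequal amounts. Third, for changes in one variable we give bounds that hold for every $D$, whatever the correlations among the other variables are.

Two of the bivariate conclusions are reversed in high dimensions. A decrease in one variance favours the minor projection just as much as an increase does. Moreover, covariance changes spread over many variables are more favourable to it than sparse ones.

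Section 2 sets up the problem, Section 3 treats a fixed dimension, and Section 4 lets the dimension grow. All proofs are in Appendix A.

## 2 Problem formulation

The distribution of a $D$-dimensional observation changes from $N(0,\Sigma_0)$ to $N(\mu,\Sigma_1)$, where $\Sigma_0=(\rho_{il})$ is a positive definite correlation matrix. Let $\lambda_1\ge\dots\ge\lambda_D$ be its eigenvalues and $v_j=(v_{ij})_{i\le D}$ corresponding orthonormal eigenvectors. A subscript $(k)$ stands for $j=D+1-k$, so that $(1)$ is the *minor projection*. Put
$$M_j=\frac{(v_j^\top\mu)^2}{\lambda_j},\qquad R_j=\frac{v_j^\top\Sigma_1v_j}{\lambda_j}.$$

**Definition 1.** Following Tveten (2019), the *sensitivity* $H_j$ is the Hellinger distance between the laws of the $j$th projection before and after the change:
$$H_j^2=1-\Big(\frac{2\sqrt{R_j}}{1+R_j}\Big)^{1/2}\exp\Big\{-\frac{M_j}{4(1+R_j)}\Big\}.$$
We write $\hat k$ for the largest $k$ that maximizes $H_{(k)}$.

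Thus $\hat k=1$ means that the minor projection is strictly the most sensitive. If only the mean changes, the projections are ranked by $M_j$. If only the covariance matrix changes, they are ranked by $|\log R_j|$ (Tveten, 2019, Lemma 5).

We describe covariance changes by a matrix of change factors: $\Sigma_1=T\circ\Sigma_0$, where $\circ$ is the entrywise product. This is positive definite for every $\Sigma_0$ exactly when $T$ is positive semidefinite with positive diagonal, and we call such a $T$ a *multiplier*. Write $T_{il}=t_i^\top t_l$ for vectors $t_1,\dots,t_D$ with average $\bar t$, and set
$$d_i=\|t_i-\bar t\|^2,\qquad c_i=T_{ii}-d_i,\qquad \Delta=\sum_i d_i=\operatorname{tr}T-\frac{\mathbf 1^\top T\mathbf 1}{D}.$$

**Remarks.** (i) Multiplying the standard deviations by $a_1,\dots,a_D$ corresponds to $t_i=a_i$. Multiplying all correlations by $a\in[0,1)$ corresponds to $T=a\mathbf 1\mathbf 1^\top+(1-a)I$. Multiplying the correlations between a group of variables and the rest by $a\in[-1,1)$ corresponds to $t_i$ taking two unit values with inner product $a$. Entrywise products of multipliers are multipliers.

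(ii) We have $\Delta=0$ only when all variables are rescaled by a common factor. All projections are then equally sensitive.

(iii) Changes are non-random unless stated otherwise. Changes drawn independently of $\Sigma_0$ are handled by conditioning.

## 3 Results in every dimension

When one variable changes, it is enough that the correlations of that variable are random. If its mean changes, a few of the least varying projections carry most of the squared Mahalanobis distance $\sum_jM_j$, however large $D$ is.

**Proposition 1.** *Let $D\ge2$. Fix any positive definite correlation matrix for variables $2,\dots,D$, and let $(\rho_{12},\dots,\rho_{1D})$ be uniform on the set where $\Sigma_0$ is positive definite.*

*(i) If only the first mean changes, then $P(\hat k=1)\ge1-2^{-1/2}$. Moreover, for $1\le m<D$ and $0<x<1$,*
$$P\Big(\sum_{k\le m}M_{(k)}> x\sum_{j\le D}M_j\Big)\ge1-x^{m/2}.$$

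*(ii) If only $\rho_{12},\dots,\rho_{1D}$ change, by a common factor $a\in[0,1)$, then $P(\hat k=1)\ge1-2^{-1/2}$.*

*(iii) If only the first standard deviation changes, by a positive factor $a\ne1$, then*
$$P(\hat k=1)\ge1-2^{-1/2}-\frac{3}{D\,|a-1|\min(1,a^2)}.$$

By conditioning, the same bounds hold when the whole of $\Sigma_0$ is uniformly distributed.

## 4 Results in high dimensions

From now on $\Sigma_0$ is uniform on the set of correlation matrices (Joe, 2006), as in Tveten's simulations, and $D\to\infty$. The letters $G,G_1,G_2,\dots$ denote independent standard normal variables.

We consider three kinds of change, each of which may depend on $D$. To each we attach a random variable $Q$.

* **(M) The mean changes.** Here $\Sigma_1=\Sigma_0$ and $\mu\neq0$ is arbitrary. Put $Q=G^2$.
* **(C) Variances and correlations change.** Here $\mu=0$ and $\Sigma_1=T\circ\Sigma_0$. The multiplier satisfies $\tau\le T_{ii}\le1/\tau$ for a fixed $\tau>0$, and $D\Delta\to\infty$. Put $Q=\sum_id_iG_i^2/\Delta$.
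* **(P) The correlation of one pair changes.** Here $\mu=0$ and $\rho_{12}$ becomes $\rho_{12}+\delta$. The increment $\delta\ne0$ may depend on $\Sigma_0$, keeps $\Sigma_1$ positive definite, and satisfies $D\delta\to0$ in probability. Put $Q=|G_1G_2|$.

Let $\omega_1<\dots<\omega_D$ be the eigenvalues of a standard real $D\times D$ Wishart matrix with $D+1$ degrees of freedom. By Ramírez and Rider (2009, Theorem 1), there is a random sequence $0<\xi_1<\xi_2<\cdots$ such that, for every fixed $m$,
$$(D\omega_1,\dots,D\omega_m)\Rightarrow(\xi_1,\dots,\xi_m).\tag{1}$$
Let $Q_1,Q_2,\dots$ be independent copies of $Q$, independent of this sequence, and define
$$p_k(Q)=P\big(Q_k/\xi_k>Q_l/\xi_l\text{ for all }l\ne k\big),\qquad p^*=p_1(G^2).$$

The most sensitive projection stays within a stochastically bounded distance of the end of the spectrum, and more often than not it is the last one.

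**Theorem 2.** *For any sequence of changes of type (M), (C) or (P), the following hold.*

*(i) The numbers $p_k(Q)$ sum to one, satisfy $p_1(Q)>p_2(Q)>\cdots$, and*
$$\sum_{k\ge1}\big|P(\hat k=k)-p_k(Q)\big|\to0 .$$

*(ii) We have*
$$\liminf_{D\to\infty}P\Big(H_D>\max_{j<D}H_j\Big)\ \ge\ p^*\ >\ \frac12 .$$
*The constant $p^*$ is best possible, since it is the limit in case (M).*

*(iii) In case (C), $P(\hat k=1)\to1$ if and only if $\max_id_i/\Delta\to0$.*

Since the sequence of means in (M) is arbitrary, there is a $D_0$ such that $P(\hat k=1)>1/2$ for all $D\ge D_0$ and all $\mu\ne0$.

As an example of (C), multiply $K$ standard deviations by a fixed positive $a\neq1$, where $1\le K<D$. Then
$$\Delta=(a-1)^2\frac{K(D-K)}{D},\qquad \frac{\max_id_i}{\Delta}=\frac1{\min(K,D-K)}-\frac1D .$$
So $P(\hat k=1)\to p^*$ if $K=1$, and $P(\hat k=1)\to1$ if $\min(K,D-K)\to\infty$. Neither limit depends on whether the variances increase or decrease.

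**Remarks.** (i) The condition $D\Delta\to\infty$ cannot be relaxed to $\liminf D\Delta>0$.

(ii) A change in a single correlation is necessarily small, because positive definiteness alone forces $\delta=O_P(1/D)$.

Both remarks are verified after the proof of Theorem 2.

The next result approximates every projection, wherever it lies in the spectrum. It also applies when the mean and the covariance matrix change together.

**Proposition 3.** *There are numbers $\varepsilon_D\to0$ with the following property. For each $j\le D$, one can couple $\Sigma_0$, and a choice of sign for $v_j$, with a vector $g\sim N(0,I_D)$ that is independent of the eigenvalues, so that for all $\mu$ and all multipliers $T\neq\mathbf 1\mathbf 1^\top$,*
$$E\big|\sqrt D\,v_j^\top\mu-g^\top\mu\big|\le\varepsilon_D\|\mu\|,\qquad
E\,\frac{\big|D(R_j-1)-\sum_ig_i^2(c_i-1+d_i/\lambda_j)\big|}{\sum_i(|c_i-1|+d_i/\lambda_j)}\le\varepsilon_D .$$

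This determines the limit of the curve $j\mapsto E[H_j]$. For $0<x<1$, let $\lambda(x)$ be the point above which the Marchenko–Pastur density $(2\pi)^{-1}\sqrt{(4-y)/y}$, $0<y<4$, has mass $x$.

**Proposition 4.** *(i) If only the mean changes, the sensitivities are asymptotically stochastically ordered: $P(H_j>h)\le P(H_l>h)+4\sqrt{\varepsilon_D}$ for all $\mu$, all $h$ and all $j<l$.*

*(ii) If only the mean changes, $\|\mu\|^2/D\to s<\infty$ and $j/D\to x\in(0,1)$, then*
$$E[H_j]\to E\big[(1-e^{-sG^2/(8\lambda(x))})^{1/2}\big].$$

*(iii) In case (C), if $\|\bar t\|^2\to\alpha$, $\Delta/D\to\gamma$ and $j/D\to x\in(0,1)$, then $R_j\to\alpha+\gamma/\lambda(x)$ in probability.*

If a fraction $\kappa\in(0,1)$ of the standard deviations is multiplied by $a$, then $\alpha=(1+\kappa(a-1))^2$ and $\gamma=\kappa(1-\kappa)(a-1)^2$. For $a>1$, the limiting sensitivity increases strictly towards the minor end. For $a<1$ it is not monotone, since it vanishes at the eigenvalue
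$$\frac{(1-\kappa)(1-a)}{2-\kappa(1-a)}$$
and is positive on both sides. If all correlations shrink by a common factor, it vanishes at the eigenvalue $1$.

## 5 Concluding remarks

For a large uniform correlation matrix, the minor projection is the most sensitive one with probability above one half, for every change covered by Theorem 2. The distribution of $\hat k$ is the average over $\Sigma_0$ of the probabilities that Tveten and Glad (2019) estimate. Its tightness helps explain why their method selects only a few projections.

Some questions remain open. We have no closed form for $p^*$ and no explicit $D_0$, and our bound for every dimension is about $0.29$ rather than $1/2$. Theorem 2 does not rank the projections when the mean and the covariance matrix change together. Nor does it cover the step in Tveten's simulations where a block of correlations is shrunk and the resulting matrix is repaired to be positive definite.

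## A Appendix: Proofs

Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

We first record two facts about a multiplier $T$. Let $U$ be the Gram matrix of the vectors $t_i-\bar t$. Then $U\mathbf 1=0$, $U_{ii}=d_i$ and $T_{il}=(c_i+c_l)/2+U_{il}$. Since $\Sigma_0v_j=\lambda_jv_j$,
$$R_j=\sum_ic_iv_{ij}^2+\frac{\beta_j}{\lambda_j},\qquad \beta_j=v_j^\top(U\circ\Sigma_0)v_j\ge0.\tag{2}$$
Also $\Sigma_0\succeq\lambda_jv_jv_j^\top$, so the Schur product theorem gives
$$R_j\ge\Big\|\sum_iv_{ij}^2t_i\Big\|^2.\tag{3}$$

### A.1 Fixed dimension

Let $C$ be the correlation matrix of variables $2,\dots,D$, with eigenvalues $\nu_1\le\dots\le\nu_{D-1}$ and orthonormal eigenvectors $w_k$. Put
$$z_k=\frac{(\rho_{12},\dots,\rho_{1D})\,w_k}{\sqrt{\nu_k}},\qquad z_0=\Big(1-\sum_{k\ge1}z_k^2\Big)^{1/2},\qquad s_j=\frac{v_{1j}^2}{\lambda_j}.$$
By the Schur complement formula, $\Sigma_0$ is positive definite if and only if $\sum_{k\ge1}z_k^2<1$, and then $\sum_js_j=(\Sigma_0^{-1})_{11}=z_0^{-2}$.

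**Lemma 5.** *Suppose all $z_k\ne0$. For $1\le m<D$, let $S_m=\sum_{j\le D-m}s_j$ and $V_m=z_0^2+\dots+z_m^2$. Then $S_m\le1/V_m$.*

*Proof.* Let $x\sim N(0,\Sigma_0)$ and $y_j=v_j^\top x$. The variables
$$f_k=\frac{(x_2,\dots,x_D)w_k}{\sqrt{\nu_k}}\quad(k\ge1),\qquad f_0=\frac{x_1-\sum_{k\ge1}z_kf_k}{z_0}$$
are orthonormal in $L^2$. For $k\ge1$, put $u=(v_{2j},\dots,v_{Dj})w_k$. Direct expansion gives $E[y_jf_k]=v_{1j}z_k+\sqrt{\nu_k}\,u$, while $E[y_jx]=\lambda_jv_j$ gives $E[y_jf_k]=\lambda_ju/\sqrt{\nu_k}$. Eliminating $u$,
$$(\lambda_j-\nu_k)E[y_jf_k]=\lambda_jv_{1j}z_k .$$
This also holds for $k=0$, with $\nu_0=0$.

By Cauchy interlacing, $\lambda_j\ge\nu_k$ for $j\le D-m$ and $k\le m$. The last display shows that the inequality is strict if $v_{1j}\ne0$. Let $Y=\sum v_{1j}y_j/\lambda_j$, summed over those $j\le D-m$ with $v_{1j}\neq0$. Then $E[Y^2]=S_m$, and for $0\le k\le m$,
$$|E[Yf_k]|=|z_k|\sum\frac{v_{1j}^2}{\lambda_j-\nu_k}\ge|z_k|S_m .$$
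Bessel's inequality gives $S_m\ge S_m^2V_m$. ∎

*Proof of Proposition 1.* The vector $(z_1,\dots,z_{D-1})$ is uniform on the unit ball, as in the onion construction of Ghosh and Henderson (2003). Hence $(z_0^2,\dots,z_{D-1}^2)$ is Dirichlet with parameters $(1,\frac12,\dots,\frac12)$. It follows that $B_m=1-z_0^2/V_m$ is independent of $V_m$, and
$$P(B_m\le x)=x^{m/2},\qquad E[V_1]=\frac3{D+1},\qquad E[V_m^{-1}]=\frac{D-1}{m}.\tag{4}$$

(i) Here $M_j$ is proportional to $s_j$. By Lemma 5, the share of the last $m$ projections is $1-z_0^2S_m\ge B_m$. In particular, $s_D>S_1$ on the event $\{B_1>1/2\}$, which has probability $1-2^{-1/2}$.

(ii) Since $\sum_{l>1}\rho_{1l}v_{lj}=(\lambda_j-1)v_{1j}$, we have
$$R_j=1+2(1-a)(1-\lambda_j)s_j .$$
The choice $a=-1$ also gives a positive definite $\Sigma_1$, so $(1-\lambda_j)s_j>-1/4$. Therefore $R_j>(1+a)/2$ for every $j$.

On $\{B_1>1/2\}$ we have $\lambda_D\le z_0^2<1/2$ and $s_D>1/(2z_0^2)>1$, so $R_D>2-a$. For $j<D$, it follows that $R_DR_j>(2-a)(1+a)/2\ge1$. Also $R_D>R_j$, because $(1-\lambda_D)s_D>(1-\lambda_D)s_j\ge(1-\lambda_j)s_j$. Thus $\log R_D>|\log R_j|$.

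(iii) With $b=a-1$,
$$R_j=1+2bv_{1j}^2+b^2s_j .\tag{5}$$
Put $\Gamma=4/(|b|\min(1,a^2))$ and suppose that $s_D-S_1>\Gamma$. Then $R_D-R_j>b^2\Gamma-2|b|>0$ for $j<D$. If $a>1$, all $R_j\ge1$. If $a<1$, then $R_j\ge a^2$ by (3), while $R_D>1+2|b|/a^2>a^{-2}$. In both cases $\hat k=1$.

On $\{B_1>1/2\}$, Lemma 5 gives
$$s_D-S_1\ge\frac1{z_0^2}-\frac2{V_1}=\frac{2B_1-1}{(1-B_1)V_1}\ge\frac{4(B_1-1/2)}{V_1}.$$
So $\hat k=1$ whenever $B_1>1/2+\Gamma V_1/4$. The density of $B_1$ is at most $1$ on $[1/2,1]$, so by (4) this event has probability at least $1-2^{-1/2}-3\Gamma/(4D)$. ∎

### A.2 Eigenvectors of a uniform correlation matrix

Besides (1), we use the following known facts.

* **(F1)** If $W$ is standard Wishart with $D+1$ degrees of freedom, its correlation matrix is uniformly distributed, and we take this to be $\Sigma_0$. Moreover, $\max_{i\ne l}|\rho_{il}|\to0$ in probability (Hansen, 2026, Propositions 4 and 2).
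* **(F2)** Let $\widetilde W=DW/\operatorname{tr}W$. In probability, $\operatorname{tr}W/D^2\to1$, $\|\widetilde W\|\to4$, and the spectral distribution of $\widetilde W$ tends to the Marchenko–Pastur law (Bai and Silverstein, 2010). We can write $\widetilde W=O\Xi O^\top$, with $\Xi$ diagonal and ordered, and $O$ Haar distributed on $SO(D)$ and independent of the eigenvalues of $W$.
* **(F3)** If $F$ is $L$-Lipschitz on $SO(D)$ for the Frobenius norm and $D\ge3$, then $P(F(O)>EF(O)+\epsilon)\le e^{-cD\epsilon^2/L^2}$ for an absolute constant $c>0$ (Meckes, 2019, Theorem 5.17).

Let $N$ be the diagonal part of $\widetilde W$, so that $\widetilde W=N^{1/2}\Sigma_0N^{1/2}$. Chi-squared tail bounds give $\|N-I\|\to0$ in probability, and hence $\|\widetilde W-\Sigma_0\|\to0$ in probability.

The laws of $W$ and $\Sigma_0$ are invariant under conjugation by signed permutation matrices. We repeatedly use that a matrix fixed by all these conjugations is a multiple of $I$.

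**Lemma 6.** *Write $\lambda=(\lambda_1,\dots,\lambda_D)$. For all $j$ and $1\le m<D$,*
$$E[v_jv_j^\top\mid\lambda]=\frac ID,\qquad E[\beta_j\mid\lambda]\le\frac{\Delta}{D-1},\qquad E\sum_{k>m}\frac1{\lambda_{(k)}}\le\frac{D(D-1)}m .$$
*Furthermore, $E|\beta_j-\sum_id_iv_{ij}^2|\le o(1)\Delta/D$, uniformly in $j$ and $T$.*

*Proof.* The first claim follows from invariance. It shows that the third expectation equals $D\,E[S_m]$, which is bounded by Lemma 5 and (4).

For $i\neq l$, put $X_{il}=\rho_{il}v_{ij}v_{lj}$. Given $\lambda$, the law of this array is invariant under permutations of the indices, and its sum is $\lambda_j-1$. We have
$$\beta_j-\sum_id_iv_{ij}^2=\sum_{i\ne l}U_{il}X_{il},\qquad\sum_{i\ne l}U_{il}=-\Delta .$$
Hence $E[\beta_j\mid\lambda]=\Delta(D-\lambda_j)/(D(D-1))$, which gives the second claim.

For the last claim, let $D\ge4$, let $u\perp\mathbf 1$ be a unit vector, and put $\sigma=\sum_iu_i^4\in[0,1]$. Sorting the terms by the number of shared indices,
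$$E\Big(\sum_{i\ne l}u_iu_lX_{il}\Big)^2=2(1-\sigma)E[X_{12}^2]+4(2\sigma-1)E[X_{12}X_{13}]+(3-6\sigma)E[X_{12}X_{34}].$$
By Cauchy–Schwarz this is at most $9E[X_{12}^2]$. By (F1),
$$D(D-1)E[X_{12}^2]=E\sum_{i\ne l}X_{il}^2\le E\max_{i\ne l}\rho_{il}^2\to0 .$$
Finally, $U$ is a nonnegative combination of such matrices $uu^\top$ with total weight $\Delta$, so the triangle inequality completes the proof. ∎

Call a vector $g\sim N(0,I_D)$ an *$\epsilon$-approximation* of $v_j$ if $r=\sqrt Dv_j-g$ satisfies $\|E[rr^\top]\|\le\epsilon^2$. In that case, Cauchy–Schwarz and Lemma 6 give, for all $\mu$, $i$, $l$ and $T$,
$$E|\mu^\top r|\le\epsilon\|\mu\|,\qquad E|Dv_{ij}v_{lj}-g_ig_l|\le2\epsilon,\qquad E\Big|D\beta_j-\sum_id_ig_i^2\Big|\le(2\epsilon+o(1))\Delta.\tag{6}$$

**Lemma 7.** *Fix $m$. For $k\le m$, $D\lambda_{(k)}/\omega_k\to1$ in probability. With suitable signs, $v_{(1)},\dots,v_{(m)}$ have $o(1)$-approximations that are independent of each other and of $(\omega_1,\dots,\omega_D)$.*

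*Proof.* By the min–max principle, the ratio of corresponding eigenvalues of $\widetilde W$ and $\Sigma_0$ lies between the smallest and the largest diagonal entry of $N$. This gives the first claim.

Next, $\Sigma_0^{-1}=N^{1/2}\widetilde W^{-1}N^{1/2}$, so (1) gives $\|\Sigma_0^{-1}-\widetilde W^{-1}\|=o_P(D^2)$. Also by (1), the $m+1$ largest eigenvalues of $D^{-2}\widetilde W^{-1}$ converge in law to distinct limits. Let $o_k$ be a unit eigenvector of $W$ for $\omega_k$, with a random sign. Choose the sign of $v_{(k)}$ so that $o_k^\top v_{(k)}\ge0$, breaking a tie at random. The Davis–Kahan (1970) theorem gives $\|v_{(k)}-o_k\|\to0$ in probability, and hence in $L^2$.

The frame $(o_1,\dots,o_m)$ is uniform and independent of the $\omega_l$. We may therefore realize it by applying Gram–Schmidt to independent standard normal vectors $g^{1},\dots,g^{m}$, independent of the $\omega_l$. Then $E\|o_k-g^k/\sqrt D\|^2\to0$.

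The second moment matrices of $v_{(k)}-o_k$ and of $o_k-g^k/\sqrt D$ are fixed by conjugation with signed permutations. Both therefore equal $o(1/D)I$, so $g^k$ is an $o(1)$-approximation of $v_{(k)}$. ∎

In the rest of the spectrum, the eigenvalue gaps are too small for this perturbation argument. We use instead that each $v_j$ lies near a random subspace whose dimension is a small fraction of $D$, and control all unit vectors in that subspace. This is the concentration and net method of Milman (1971). A related principle, that approximate eigenvectors must look Gaussian, was proved for random regular graphs by Backhausz and Szegedy (2019).

**Lemma 8.** *Let $f=f_D$ be a real function of a symmetric matrix $A$ with $\|A\|\le5$ and a unit vector $v$. Suppose that*
$$|f(A,v)-f(A',v')|\le L(\|A-A'\|+\|v-v'\|)$$
*with $L$ independent of $D$. Suppose also that $Ef(O\Xi O^\top,Ox)\le o(1)$, uniformly over unit vectors $x$ and non-random diagonal matrices $0\preceq\Xi\preceq5I$ of trace $D$. Then $\max_jf(\Sigma_0,v_j)\le o_P(1)$.*

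*Proof.* Fix $\epsilon,h\in(0,1)$ and put $m=\lfloor\sqrt hD\rfloor$. The Marchenko–Pastur density is at most $1/(\pi\sqrt y)$, so an interval of length $2h$ has mass at most $2\sqrt{2h}/\pi<\sqrt h$. With probability tending to one, therefore, every such interval contains at most $m$ eigenvalues of $\widetilde W$, and $\|\widetilde W\|,\|\Sigma_0\|\le5$.

Put $\eta=\|\widetilde W-\Sigma_0\|$. Then $\|(\widetilde W-\lambda_jI)v_j\|\le\eta$. The component of $v_j$ along the eigenvectors of $\widetilde W$ with eigenvalues outside $[\lambda_j-h,\lambda_j+h]$ thus has norm at most $\eta/h$. So every $v_j$ is within $2\eta/h$ of a vector $Ox$, where $x$ is a unit vector supported on $m$ consecutive coordinates.

The set of such $x$ has a non-random $\epsilon$-net with at most $D(3/\epsilon)^m$ points. Given $\Xi\preceq5I$, the function $O\mapsto f(O\Xi O^\top,Ox)$ is $11L$-Lipschitz. For large $D$, (F3) bounds the probability that it exceeds $2\epsilon$ at some point of the net by
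$$D(3/\epsilon)^m\exp\{-cD\epsilon^2/(11L)^2\}.$$
This tends to zero if $h$ is small enough in terms of $\epsilon$ and $L$. Outside these events,
$$\max_jf(\Sigma_0,v_j)\le2\epsilon+L(\eta+2\eta/h+\epsilon).$$
Since $\eta\to0$ in probability and $\epsilon$ is arbitrary, the lemma follows. ∎

As a first application, no projection can win because its variance collapses.

**Lemma 9.** *In case (C), $\min_jR_j\ge\tau/6-o_P(1)$.*

*Proof.* First take $f(A,v)=\|\bar t\|-\|\sum_iv_i^2t_i\|$. It is Lipschitz because the $t_i$ are bounded, and its mean at a uniform $v$ is nonpositive by Jensen's inequality. Lemma 8 and (3) give $\min_jR_j\ge\|\bar t\|^2-o_P(1)$.

Next take $f(A,v)=\Delta/D-v^\top(T\circ A)v$. It is Lipschitz by Schur's inequality $\|T\circ A\|\le\|A\|\max_iT_{ii}$. Let $A=O\Xi O^\top$, $v=Ox$ and $y=x^\top\Xi x\in[0,5]$. Then $\sum_{i,l}A_{il}v_iv_l=y$, and the fourth moments of a uniform unit vector give
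$$E\sum_iA_{ii}v_i^2=\frac{D+2y}{D+2}=1+O(1/D).$$
The expectation $E[A_{il}v_iv_l]$ depends only on whether $i=l$. The average diagonal entry of $T$ is $\|\bar t\|^2+\Delta/D$, and its average off-diagonal entry is $\|\bar t\|^2+O(1/D)$. Hence
$$E[v^\top(T\circ A)v]=\Delta/D+y\|\bar t\|^2+O(1/D).$$
Lemma 8 gives $\min_j\lambda_jR_j\ge\Delta/D-o_P(1)$, and so $\min_jR_j\ge\Delta/(5D)-o_P(1)$. Since $\|\bar t\|^2+\Delta/D\ge\tau$, the two bounds together prove the lemma. ∎

### A.3 The most sensitive projection

*Proof of Theorem 2.*

**The limit law.** For $k\le D$, define
$$Z_k=\frac{M_{(k)}}{D\|\mu\|^2},\qquad Z_k=\frac{\beta_{(k)}}{D\Delta\lambda_{(k)}},\qquad Z_k=\frac{|v_{1(k)}v_{2(k)}|}{D\lambda_{(k)}}$$
in cases (M), (C) and (P), respectively, and put $Z_k=0$ for $k>D$. By Lemma 7, (6) and (1), for fixed $m$,
$$Z_k=\frac{Q_k}{D\omega_k}+o_P(1),\qquad k\le m,$$
where the $Q_k$ are independent copies of $Q$, independent of the $\omega_l$. Lemma 6 gives $E\sum_{k>m}Z_k\le1/m$ in all three cases. Together with Lemma 7 and Fatou's lemma, it also gives $E\sum_{k>m}1/\xi_k\le1/m$.

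Since $E[Q]\le1$, it suffices to argue along subsequences on which $Q$ converges in law to some $Q^\infty$. In case (C), we also require that $\max_id_i/\Delta\to q$ for some $q$. If $q=0$, then $\operatorname{Var}Q\to0$ and $Q^\infty=1$. If $q>0$, then $Q^\infty$ is the sum of $qG^2$ and an independent nonnegative variable, so it is positive, atomless and unbounded. In cases (M) and (P), $Q^\infty=Q$ has these three properties as well.

By the finite-dimensional convergence and the tail bounds, both $(Z_k)_k$ and $(Q_k/\xi_k)_k$ converge in law in $\ell^1$ to $(Q_k^\infty/\xi_k)_k$. This limit almost surely has a unique largest coordinate, which is positive. At such a sequence, the position of the maximum is stable under uniformly small perturbations.

It remains to connect $Z_k$ with the sensitivities.

* In case (M), the $Z_k$ rank the projections exactly.
* In case (C), the $c_i$ are bounded, so (2) gives $R_{(k)}/(D\Delta)=Z_k+o(1)$ uniformly in $k\le D$. Hence $\max_jR_j\to\infty$ in probability. By Lemma 9, $|\log R_j|$ and $R_j$ have the same maximizers with probability tending to one.
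* In case (P), $|R_{(k)}-1|=2D|\delta|Z_k$ tends to zero in probability, uniformly in $k$. Hence $|\log R_{(k)}|/(2D|\delta|)=Z_k+o_P(1)$ uniformly in $k\le D$.

Thus $P(\hat k=k)$ and $p_k(Q)$ both tend to $p_k(Q^\infty)$. All three are probability distributions in $k$, since the relevant maxima are almost surely attained and unique. Scheffé's lemma gives the convergence in (i).

In case (C), $p_1(Q^\infty)=1$ if $q=0$. If $q>0$, then $p_1(Q^\infty)<1$ because $Q^\infty$ is unbounded. This proves (iii).

**Monotonicity.** If index $k+1$ maximizes $Q_l/\xi_l$, then $Q_{k+1}>Q_k$, and exchanging $Q_k$ and $Q_{k+1}$ makes $k$ the maximizer. Therefore
$$p_{k+1}(Q)\le P(k\text{ is the maximizer},\ Q_k>Q_{k+1}).$$
Index $k$ is also the maximizer when $Q_k$ is large enough and $Q_k<Q_{k+1}<Q_k\xi_{k+1}/\xi_k$. This has positive probability, because $Q$ has a positive density on $(0,\infty)$. So $p_k(Q)>p_{k+1}(Q)$, which completes (i).

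**Changes in the mean are the least favourable.** Let $F$ and $F_*$ be the distribution functions of $Q$ and $G^2$. Then
$$p_1(Q)=E\int_0^1\prod_{k\ge2}F\Big(\frac{\xi_k}{\xi_1}F^{-1}(u)\Big)\,du .$$
So $p_1(Q)\ge p^*$ follows once we show that
$$F(sF^{-1}(u))\ge F_*(sF_*^{-1}(u)),\qquad s\ge1,\ 0<u<1.\tag{7}$$

In case (C) we use the S-inequality of Latała and Oleszkiewicz (1999), proved for ellipsoids by Kwapień and Sawa (1993). It states that if a closed symmetric convex set and a symmetric strip have the same centred Gaussian measure, then after dilating both by a factor of at least one, the convex set has at least the measure of the strip. Applying it to $\{x:\sum_id_ix_i^2\le\Delta F^{-1}(u)\}$ with the factor $\sqrt s$ gives (7).

In case (P), $Q$ has density $(2/\pi)K_0$, where $K_0$ is the modified Bessel function. The function
$$\sqrt x\,e^xK_0(x)=\int_0^\infty e^{-t}t^{-1/2}\sqrt{\frac{x}{t+2x}}\,dt$$
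is concave. Hence, for any $b>0$, the ratio of the density of $Q$ to that of $bG^2$ is log-concave. The ratio is therefore at least one on an interval and less than one outside it. So $F(x)-F_*(x/b)$ starts at zero, decreases strictly, is then nondecreasing, and finally decreases to zero, where the first or last phase may be absent. It is consequently nonnegative to the right of any positive zero. Taking $b=F^{-1}(u)/F_*^{-1}(u)$ gives (7).

**The bound $p^*>1/2$.** The joint density of the $\omega_k$ is proportional to $\prod_ke^{-\omega_k/2}\prod_{k<l}(\omega_l-\omega_k)$. As in Edelman (1988), substitute $y_k=\omega_k-\omega_1$ for $k\ge2$. The density becomes proportional to
$$e^{-D\omega_1/2}\prod_{k\ge2}y_ke^{-y_k/2}\prod_{2\le k<l}(y_l-y_k).$$
Thus $D\omega_1\sim\chi_2^2$ is independent of the $y_k$. The latter are distributed as the eigenvalues of a standard Wishart matrix $W'$ of size $D-1$ with $D+2$ degrees of freedom.

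For a fixed $x\neq0$, we have $\|x\|^2/(x^\top W'^{-1}x)\sim\chi_4^2$ (Muirhead, 1982, Theorem 3.2.12). Taking $x$ standard normal shows that $\sum_{k\ge2}G_k^2/y_k$ is distributed as $\chi^2_{D-1}/\chi_4^2$. With all the chi-squared variables independent, we obtain
$$P\Big(\frac{G_1^2}{\omega_1}\ge\sum_{k=2}^D\frac{G_k^2}{\omega_k-\omega_1}\Big)\to P(G^2\chi_4^2\ge\chi_2^2)=1-E\frac1{(1+G^2)^2}.$$
Gaussian integration by parts for the function $x/(1+x^2)$ gives
$$1-E\frac1{1+G^2}=2E\frac1{(1+G^2)^2}-E\frac1{1+G^2},$$
so this limit is exactly $1/2$.

Dropping the terms with $k>m$ only enlarges the event. Apply (1) and the portmanteau theorem to the resulting closed event, and then let $m\to\infty$. This gives
$$P\Big(\frac{G_1^2}{\xi_1}\ge\sum_{k\ge2}\frac{G_k^2}{\xi_k-\xi_1}\Big)\ge\frac12 .$$
Almost surely, the sum is strictly larger than the finite number $\max_{k\ge2}G_k^2/\xi_k$. Given everything except $G_1$, the variable $G_1^2/\xi_1$ falls strictly between the two with positive probability. Hence $p^*>1/2$, which proves (ii). ∎

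*Proof of the remarks after Theorem 2.* (i) Halve all standard deviations, and multiply the first by a further factor $1+h/\sqrt D$, with $h>0$ fixed. Then $D\Delta\to h^2/4$. By (5) and Lemma 7, $R_1\to1/4$ and $4R_D\Rightarrow1+h^2G^2/\xi_1$. So $P(H_D>H_1)\to P(h^2G^2/\xi_1>15)$, which is below $1/2$ for small $h$.

(ii) Positive definiteness requires $1+2\delta v_{1(k)}v_{2(k)}/\lambda_{(k)}>0$ for every $k$. By Lemma 7, the variables $v_{1(k)}v_{2(k)}/(D\lambda_{(k)})$, $k\le m$, converge jointly in law to nonzero limits with independent uniform signs. Both signs occur with probability $1-2^{1-m}$. Since $m$ is arbitrary, $D\delta$ is tight. ∎

### A.4 The rest of the spectrum

*Proof of Proposition 3.* For a vector $x$, let $x^*$ list the absolute values of its entries in decreasing order. With $g'\sim N(0,I_D)$, define for unit vectors $v$
$$\theta(v)=\big(E\|v^*-g'^*/\sqrt D\|^2\big)^{1/2}.$$
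This function is 1-Lipschitz and bounded by $2$. Write a uniform unit vector as $v=g''/\|g''\|$, with $g''$ an independent copy of $g'$. Then
$$E[\theta(v)^2]\le2E\big(1-\|g''\|/\sqrt D\big)^2+2E\|g''^*-g'^*\|^2/D .$$
Both terms tend to zero. For the second, note that $\|g''^*-g'^*\|^2/D$ is the squared quadratic Wasserstein distance between two empirical distributions of samples from $|G|$. Lemma 8 and boundedness now give $E\max_j\theta(v_j)^2\to0$.

Fix $j$. Take a uniform correlation matrix $\Sigma'$, a uniform signed permutation matrix $\Pi$, and $g'$, all independent. Write the $j$th eigenvector of $\Sigma'$ as $v'=\Pi'v'^*$, where the signed permutation $\Pi'$ depends only on $\Sigma'$. Set
$$\Sigma_0=\Pi\Sigma'\Pi^\top,\qquad v_j=\Pi\Pi'v'^*,\qquad g=\Pi\Pi'g'^* .$$
Then $\Sigma_0$ is uniform. Given $(\Sigma',g')$, the matrix $\Pi\Pi'$ is a uniform signed permutation. So $g$ is standard normal and independent of $\Sigma'$, and hence of the eigenvalues. For the same reason, $r=\sqrt Dv_j-g$ satisfies $E[rr^\top]=E[\theta(v')^2]\,I$. Thus (6) holds with $\epsilon\to0$, uniformly in $j$. This proves the first bound.

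By (2), the numerator in the second bound is at most
$$\Big|\sum_i(c_i-1)(Dv_{ij}^2-g_i^2)\Big|+\frac1{\lambda_j}\Big|D\beta_j-\sum_id_ig_i^2\Big| .$$
Divide the first term by $\sum_i|c_i-1|$ and the second by $\Delta/\lambda_j$. A term whose divisor is zero vanishes and can be omitted. By (6), both ratios have expectation $o(1)$, uniformly in $j$ and $T$. ∎

*Proof of Proposition 4.* (i) We may assume $\mu\neq0$ and $0\le h<1$. The event $\{H_j>h\}$ has the form $\{\sqrt D|v_j^\top\mu|/\|\mu\|>b\sqrt{\lambda_j}\}$, where $b$ does not depend on $j$. Proposition 3, Markov's inequality and the fact that $|G|$ has density at most one give
$$\big|P(H_j>h)-P(|G|>b\sqrt{\lambda_j})\big|\le2\sqrt{\varepsilon_D},$$
with $G$ independent of the eigenvalues. The second probability is nondecreasing in $j$.

(ii) By (F2) and Weyl's inequality, $\lambda_j\to\lambda(x)>0$ in probability. Proposition 3 then gives $M_j\Rightarrow sG^2/\lambda(x)$, and $H_j=(1-e^{-M_j/8})^{1/2}$ is a bounded continuous function of $M_j$.

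(iii) The $c_i$ and $d_i$ are bounded, with averages $\|\bar t\|^2$ and $\Delta/D$. By Chebyshev's inequality, $D^{-1}\sum_i(c_i-1)g_i^2\to\alpha-1$ and $D^{-1}\sum_id_ig_i^2\to\gamma$ in probability. The claim follows from Proposition 3 and $\lambda_j\to\lambda(x)$. ∎
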